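# Two-Level LoRA on Linear Regression: Diverging Adapters and Sharp Rates for Stable Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PF2LoRA (Hao et al., 2025), which personalizes a federated model by adding a client-specific low-rank adapter to a common one. Its $O(1/T)$ bound on the average squared hypergradient assumes global smoothness and a strongly convex lower level. Low-rank factors satisfy neither. We analyze the method on linear regression with full-rank inputs, using exact gradients and synchronization after every step. The step sizes are *stable*: the common step is at most the client step, which is at most a quarter of the inverse local smoothness.

For every pair of adapter ranks, we construct a four-client instance that two-level LoRA fits exactly. Start from the usual LoRA initialization of the common adapter and from optimal client adapters. Under every stable schedule, the loss stays above a constant fraction of its initial value, and the squared hypergradient at step $t$ is $\Omega(1/t)$. Its average is therefore $\Omega(\log T/T)$. The example survives small perturbations of the data and the start.

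We also prove upper bounds for every instance. With stable steps proportional to the inverse local smoothness, the adapters grow as $O(T^{1/3})$, the loss reaches its limit at rate $O(T^{-1/3})$, and the best and average squared joint gradients are $O(1/T)$ and $O(\log T/T)$. The example attains all four rates.

## 1. Introduction

Federated learning (McMahan et al., 2017) trains a model on data that stay with the clients. For large models it is often combined with low-rank adaptation, or LoRA (Hu et al., 2021), which trains only a low-rank update $BA$ to the frozen weights.

One update may not suit all clients. Hao et al. (2025) therefore give client $k$ the update $BA+D_kC_k$ and train both levels with a single-loop bilevel method, PF2LoRA. They support it with a linear regression example, in which they report convergence to the ground truth. They also prove that
$$\frac1T\sum_{t<T}\|\nabla\Phi(x^t)\|^2=O(1/T),\tag{1}$$
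where $\Phi$ is the loss after the client adapters have been optimized.

The theorem does not cover the example. The regression objective is quartic in the factors, and it is constant along $(D_k,C_k)\mapsto(\lambda D_k,C_k/\lambda)$. One might expect this gap to be harmless. With a single adapter, least squares keeps the iterates bounded, and the best squared gradient is even $o(1/T^2)$.

In this paper, we show that the second level changes the answer. The two adapters can cancel, so a bounded loss no longer bounds them. Our contributions, for the deterministic and synchronized method with stable steps, are as follows.

- We construct an exactly solvable regression instance on which PF2LoRA, started from an exact lower-level solution, never approaches the ground truth and violates (1). It needs $\Omega(\epsilon^{-2})$ steps to reach an $\epsilon$-stationary point. One instance serves all $\epsilon$ and all stable schedules.
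- We prove that no regression instance with full-rank inputs is asymptotically worse in adapter growth, loss decay or joint gradient, when the steps are proportional to the inverse local smoothness. The exponents do not depend on the ranks, the layer size or the number of clients.
- The main tool is the inequality $|\langle\nabla f(\theta),\theta\rangle|\lesssim\|\nabla f(\theta)\|^{2/3}$. It holds for small gradients at bounded loss and bounded factor imbalance, however large the parameters $\theta$ are.

## 2. Related Work

**Convergence of LoRA.** For general smooth losses and norm-dependent steps, Mu and Klabjan (2026) bound the best squared gradient of LoRA gradient descent by $O(1/\log T)$. Wang et al. (2026) show that the squared factor norm is $O(\sqrt T)$, which gives $O(T^{-1/2})$. For two-level least squares we obtain $T^{1/3}$ and $1/T$, and show that both are sharp. Our class of losses is narrower, and our constants are not explicit. Block et al. (2024) study a shared full matrix with symmetric task adapters. They prove that the landscape is benign for two tasks, and numerically find finite spurious minima for three. The near-conservation of factor imbalance that we use is standard (Du et al., 2018).

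**Lower bounds for stationarity.** The usual $\Omega(\epsilon^{-2})$ examples change with $\epsilon$ (Carmon et al., 2020). On a fixed function that is bounded below and has a Lipschitz gradient, steepest descent needs only $o(\epsilon^{-2})$ steps (Gratton et al., 2024). Our fixed instance is slower because its curvature grows along the run.

**Diverging components.** Cancelling terms of growing size are well known in tensor approximation (de Silva and Lim, 2008). The picture of a degenerate boundary between the start and the solution is due to Paatero (2000). Razin and Cohen (2020) use the sign of a determinant to force divergence in matrix completion. Closest to our example are the channels to infinity in neural networks of Martinelli et al. (2025). Their experiments and local expansions show the same scaling of loss, slope and curvature with the parameter norm. We prove iteration rates, together with upper bounds for all instances of our model.

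**Gradient inequalities.** Lemma A.4 follows the curve-selection argument of Kurdyka (1998) and the radial splitting of Kurdyka et al. (2000). D'Acunto and Grandjean (2005) and McClatchey (2018) give other inequalities at infinity. Our explicit exponents come from an identity for the two-level parameterization.

## 3. Preliminaries

**Two-level LoRA.** There are $M$ clients. The common adapter is $x=(B,A)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$. The client adapters are $y=(D_k,C_k)_{k\le M}$, with $D_k\in\mathbb R^{m\times s}$ and $C_k\in\mathbb R^{s\times n}$. (Hao et al. write $\tilde r$ for $s$.) Put $\theta=(x,y)$ and
$$S=BA,\qquad P_k=D_kC_k,\qquad W_k=S+P_k .$$
Client $k$ has inputs $X_k$ and targets $Y_k$, into which the frozen weights are absorbed. The objectives are
$$\ell_k(W)=\tfrac12\|WX_k-Y_k\|^2,\qquad f(\theta)=\frac1M\sum_k\ell_k(W_k),\qquad \Phi(x)=\min_y f(x,y).$$

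Matrix norms are Frobenius unless marked $\mathrm{op}$. Gradients are taken with respect to the norm
$$\|\theta\|^2=\|B\|^2+\|A\|^2+\frac1M\sum_k\big(\|D_k\|^2+\|C_k\|^2\big).$$
With $R_k=\nabla\ell_k(W_k)$ and $\bar R=\frac1M\sum_kR_k$, they are
$$\nabla_xf=(\bar RA^\top,B^\top\bar R),\qquad \nabla_yf=(R_kC_k^\top,D_k^\top R_k)_k .$$

**PF2LoRA.** With exact gradients and synchronization after every step, Algorithm 1 of Hao et al. is
$$\begin{aligned}
y^{t+1}&=y^t-\alpha_t\nabla_yf(x^t,y^t),\qquad x^{t+1}=x^t-\eta_th^t,\\
h^t&=\nabla_xf(x^t,y^{t+1})-\alpha_t\nabla_{xy}f(x^t,y^t)\,\nabla_yf(x^t,y^{t+1}).
\end{aligned}\tag{2}$$

**Step sizes.** Their theorem uses $\eta\le\alpha=1/(4L)$ for a global smoothness constant $L$. No such constant exists here, so we use the local one,
$$L(\theta)=\max\Big\{1,\ \|\nabla f(\theta)\|,\ \sup_{\|\theta'-\theta\|\le1}\|\nabla^2f(\theta')\|_{\rm op}\Big\}.$$
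A schedule is **stable** if $0\le\eta_t\le\alpha_t\le1/(4L(\theta^t))$ for all $t$. It is **saturated** if, in addition, $\inf_t\eta_tL(\theta^t)>0$. Schedules may be adaptive and may depend on the target accuracy. Under a stable schedule $f(\theta^t)$ is nonincreasing (Lemma A.1), and we call its limit $f_\infty$.

## 4. A Hard Regression Instance

**Ground truth and data.** Let $r,s\ge1$ and $m,n\ge2s$, and let $\nu>0$ be small. Let $E\in\mathbb R^{(m-s)\times s}$ and $E'\in\mathbb R^{s\times(n-s)}$ be $I_s$ padded with zeros. Put $\Sigma=\operatorname{diag}(-1,1,\dots,1)\in\mathbb R^{s\times s}$. The four clients are indexed by $k=(a,b)\in\{\pm1\}^2$ and have data
$$X_k=I_n,\qquad Y_k=W_k^*=\begin{pmatrix}\nu^{-1}I_s&bE'\\ aE&ab\,\nu E\Sigma E'\end{pmatrix}.\tag{3}$$
Two-level LoRA fits these data exactly, because
$$W_k^*=\frac2\nu e_1e_1^\top+\frac1\nu\begin{pmatrix}\Sigma\\ a\nu E\end{pmatrix}\Sigma\begin{pmatrix}\Sigma& b\nu E'\end{pmatrix}.$$
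The common part has rank one. Each client part has rank $s$ and equal nonzero singular values.

**Initialization.** A **warm start** is a point $\bar\theta=(\bar x,\bar y)$ with $\bar B=0$, $\bar Ae_1\ne0$ and $\bar y\in\arg\min_yf(\bar x,y)$. The usual LoRA initialization, with $B=0$ and Gaussian $A$, meets the first two conditions almost surely.

**Training process.** The following picture guides the proof. On the line $S=\sigma e_1e_1^\top$, put $z=1/(\nu^{-1}-\sigma)$. For small $z$, the best loss over the client adapters is about $\frac12(z+\nu)^2$. The start is at $z=\nu$ and the ground truth is at $z=-\nu$. Descent moves toward $z=0$, which is $\sigma=-\infty$. Along the way the slope in the factors has order $|\sigma|^{-3/2}$, and stable steps have size $O(1/|\sigma|)$. This suggests $|\sigma|\approx t^{1/3}$ and a squared gradient of order $1/t$.

## 5. Theoretical Results

**Assumption 5.1.** Each $X_k$ has rank $n$, and the iterates follow (2) with a stable schedule.

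**Theorem 5.2 (Upper bounds).** *Suppose Assumption 5.1 holds. The number of clients, the ranks, the data and $\theta^0$ are otherwise arbitrary.*

*(a) We have $\|S^T\|+\max_k\|P_k^T\|=O(T^{1/3})$, with a constant that does not depend on the schedule.*

*(b) If the schedule is saturated, then, with constants that may depend on the run,*
$$f(\theta^T)-f_\infty=O(T^{-1/3}),\qquad \min_{t<T}\|\nabla f(\theta^t)\|^2=O\Big(\frac1T\Big),\qquad \frac1T\sum_{t<T}\|\nabla f(\theta^t)\|^2=O\Big(\frac{\log T}T\Big).$$

**Theorem 5.3 (Matching lower bounds).** *Let $r,s\ge1$ and $m,n\ge2s$, and let $\nu>0$ be sufficiently small. Fix a warm start $\bar\theta$ for the data (3). There are neighborhoods of these data and of $\bar\theta$ with the following property. For each data set and start $\theta^0$ in them, there is $c>0$ such that, under every stable schedule:*

*(a) $\nu^2/3\le f(\theta^t)\le5\nu^2/2$ for all $t$. In contrast, $\inf f\le\nu^2/100$, and $\min f=0$ for the unperturbed data.*

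*(b) For all $t$, $\Phi$ is differentiable at $x^t$, and*
$$\|\nabla\Phi(x^t)\|^2\ge\frac c{t+1},\qquad\|\nabla f(\theta^t)\|^2\ge\frac c{t+1}.$$

*(c) If the schedule is saturated, then $\|S^T\|$ and every $\|P_k^T\|$ are $\Theta(T^{1/3})$, and all three bounds in Theorem 5.2(b) hold with $\Theta$ in place of $O$.*

**Remark.** By (b), the left side of (1) is $\Omega(\log T/T)$. Thus (1) does not extend to this regression model, and the $O(\epsilon^{-2})$ iteration count cannot be improved on it. Constant steps tuned to a horizon are covered, provided they are stable up to that horizon. The theorem includes the $10\times10$ layer with ranks $4$ and $2$ used by Hao et al.

**Remark.** Two levels are needed. Without client adapters, $S$ is bounded on sublevel sets, so the iterates are bounded by Lemmas A.1 and A.2. A bounded saturated run has finite length (Attouch et al., 2013). Hence $\sum_t\|\nabla f(\theta^t)\|<\infty$, and the best squared gradient is $o(1/T^2)$.

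**Remark.** The bilevel correction does not affect these rates. Both theorems also hold for plain joint descent, where $h^t=\nabla_xf(x^t,y^t)$. The proofs use the update only through Lemma A.1, whose proof covers this case.

## 6. Conclusion

On linear regression, two cancelling adapters can make PF2LoRA diverge at a suboptimal loss, and we have found the exact worst-case rates for saturated steps. The upper bounds concern the joint gradient, since $\Phi$ need not be differentiable on a general instance. We do not treat unstable steps, Adam, weight decay or several local steps. The lower bound is proved near a warm start. How often a fully random start is trapped remains open.

## References

- Attouch, H., Bolte, J., and Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.
- Block, J. L., Srinivasan, S., Collins, L., Mokhtari, A., and Shakkottai, S. Provable meta-learning with low-rank adaptations. arXiv:2410.22264, 2024.
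- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- D'Acunto, D. and Grandjean, V. A gradient inequality at infinity for tame functions. *Rev. Mat. Complut.* 18, 2005.
- de Silva, V. and Lim, L.-H. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 30, 2008.
- Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- Gratton, S., Sim, C.-K., and Toint, Ph. L. Refining asymptotic complexity bounds for nonconvex optimization methods. arXiv:2408.09124, 2024.
- Hao, J., Wu, Y., Payani, A., Lee, M., and Liu, M. Personalized federated fine-tuning for heterogeneous data: An automatic rank learning approach via two-level LoRA. arXiv:2503.03920, 2025.
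- Hu, E. J., et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
- Kurdyka, K. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
- Kurdyka, K., Mostowski, T., and Parusiński, A. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.
- Martinelli, F., van Meegen, A., Şimşek, B., Gerstner, W., and Brea, J. Flat channels to infinity in neural loss landscapes. *NeurIPS*, 2025.
- McClatchey, N. J. On convergence to essential singularities. arXiv:1801.01610, 2018.
- McMahan, B., et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- Mu, S. and Klabjan, D. On the convergence rate of LoRA gradient descent. *ICML*, 2026. arXiv:2512.18248.
- Paatero, P. Construction and analysis of degenerate PARAFAC models. *J. Chemometrics* 14, 2000.
- Razin, N. and Cohen, N. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.
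- van den Dries, L. and Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- Wang, R., Liu, C., and Lui, J. C. S. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.

## A. Proof of Theorem 5.2

Write
$$\rho=1+\|x\|,\qquad d_t=f(\theta^t)-f(\theta^{t+1}),\qquad\Delta_t=\|x^{t+1}-x^t\|.$$
For $\beta>0$, define
$$\mathcal K=\big\{\theta:\ f(\theta)\le\beta,\ \ \|B^\top B-AA^\top\|\le\beta,\ \ \|D_k^\top D_k-C_kC_k^\top\|\le\beta\ \text{ for all }k\big\}.$$
Each $X_k$ has rank $n$, so $W_k$ and $R_k$ are bounded on $\mathcal K$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on the instance and $\beta$.

### A.1. Basic Lemmas

**Lemma A.1 (Descent).** *Under a stable schedule, $f\le f(\theta^t)$ on the polygonal path from $(x^t,y^t)$ through $(x^t,y^{t+1})$ to $(x^{t+1},y^{t+1})$. Moreover, $\Delta_t\le\frac12$ and*
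$$\eta_t\|\nabla f(\theta^t)\|^2\le6d_t,\qquad\|\nabla f(\theta^t)\|\,\Delta_t\le12d_t,\qquad L(\theta^t)\|\theta^{t+1}-\theta^t\|^2\le d_t.\tag{4}$$
*Each imbalance matrix in the definition of $\mathcal K$ stays within $Mf(\theta^0)$ of its initial value. In particular, all stable runs from $\theta^0$ stay in one set $\mathcal K$.*

*Proof.* Drop the index $t$, and write $\nabla f(\theta)=g=(g_x,g_y)$ and $L=L(\theta)$. The $y$-step has length at most $\frac14$, so
$$\|\nabla f(x,y^+)-g\|\le L\alpha\|g_y\|\le\tfrac14\|g_y\|.$$
Hence $v=\nabla_xf(x,y^+)-h$ satisfies $\|v\|\le\frac5{16}\|g_y\|$, and $\|h-g_x\|\le\frac9{16}\|g_y\|$. Both bounds also hold if $h=g_x$. It follows that
$$\|h\|\le2\|g\|,\qquad\|g\|^2\le2(\|h\|^2+\|g_y\|^2).$$
Thus $\eta\|h\|\le\frac12$, and the path lies in the unit ball around $\theta$.

For $\tau\in[0,1]$, smoothness on this ball gives
$$\begin{aligned}
f(x,y-\tau\alpha g_y)&\le f(\theta)-\tfrac78\tau\alpha\|g_y\|^2,\\
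f(x-\tau\eta h,y^+)&\le f(x,y^+)-\tau\eta\langle h+v,h\rangle+\tfrac18\tau\eta\|h\|^2\\
&\le f(\theta)-\tfrac34\alpha\|g_y\|^2-\tfrac38\tau\eta\|h\|^2 .
\end{aligned}$$
The last line uses $|\langle v,h\rangle|\le\frac12\|v\|^2+\frac12\|h\|^2$ and $\eta\le\alpha$. This proves the claim about the path. It also gives $d_t\ge\frac38(\alpha\|g_y\|^2+\eta\|h\|^2)$, from which (4) follows.

Finally, $h$ is the gradient of $x\mapsto f(x,y-\alpha\nabla_yf(x,y))$, which depends on $x$ only through $BA$. So $h$, like $g_x$, has the form $(GA^\top,B^\top G)$. The first-order terms in the change of $B^\top B-AA^\top$ therefore cancel, and the same holds for each $(D_k,C_k)$. Each imbalance changes by at most $M\|\theta^{t+1}-\theta^t\|^2\le Md_t$. Sum over $t$. ∎

**Lemma A.2 (Factor norms).** *If $\|D^\top D-CC^\top\|_{\rm op}\le\beta$ and $\|H\|_{\rm op}\le1$, then, whenever the products are defined,*
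$$\|CH\|_{\rm op}^2\le\|DCH\|_{\rm op}+\beta,\qquad\|HD\|_{\rm op}^2\le\|HDC\|_{\rm op}+\beta.$$
*Consequently, on $\mathcal K$,*
$$\rho^2\asymp1+\|S\|\asymp1+\|P_k\|\asymp(1+\|\theta\|)^2\asymp L(\theta).\tag{5}$$

*Proof.* Put $G=CH$. Then $GG^\top\preceq CC^\top\preceq D^\top D+\beta I$. Multiplying by $G^\top$ on the left and $G$ on the right gives
$$\|G\|_{\rm op}^4\le\|DG\|_{\rm op}^2+\beta\|G\|_{\rm op}^2 .$$
This implies the first inequality, and the second is its transpose.

Take $H=I$ and use that $S+P_k$ is bounded. This gives (5), apart from the estimate of $L$. We have $L\lesssim(1+\|\theta\|)^2$ because $f$ is quartic and the $R_k$ are bounded. Conversely, the second derivative of $f$ in a direction $\dot B$ is $\frac1M\sum_k\|\dot BAX_k\|^2\gtrsim\|\dot BA\|^2$. Hence $L\gtrsim\|A\|^2$, and likewise $L\gtrsim\|B\|^2$. ∎

**Lemma A.3 (Radial derivative).** *There is $K_0>0$ such that every $\theta\in\mathcal K$ with $\|\nabla f(\theta)\|\le1$ satisfies*
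$$|\langle\nabla f(\theta),\theta\rangle|\le K_0\|\nabla f(\theta)\|^{2/3}.$$

*Proof.* We have $\langle\nabla f,\theta\rangle=\frac2M\sum_k\langle R_k,W_k\rangle$. Fix $\lambda\ge1$ and a singular value decomposition $S=\sum_i\sigma_iu_iv_i^\top$. Put
$$N=\sum_{\sigma_i>\lambda}\sigma_i^{-1}v_iu_i^\top,\qquad Q=I-NS.$$
Then $Q$ is an orthogonal projection, $\|SQ\|_{\rm op}\le\lambda$ and $\|N\|_{\rm op}\le1/\lambda$. Since $S=W_k-P_k$,
$$W_k=(W_kQ-W_kNP_k)+W_kNW_k.\tag{6}$$
For all $k$ at once, the bracket is the derivative of $W_k$ in the direction
$$\dot B=0,\qquad\dot A=AQ,\qquad\dot C_k=C_kQ,\qquad\dot D_k=-W_kND_k.$$
Because $W_k$ is bounded, $\|P_kQ\|_{\rm op}\lesssim\lambda$ and $\|NP_k\|_{\rm op}\lesssim1$. Lemma A.2 then gives $\|\dot\theta\|\lesssim\sqrt\lambda$. By (6),
$$|\langle\nabla f,\theta\rangle|\lesssim\sqrt\lambda\,\|\nabla f\|+1/\lambda .$$
Take $\lambda=\|\nabla f\|^{-2/3}$, or let $\lambda\to\infty$ if $\nabla f=0$. ∎

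The next lemma uses three standard facts (Bochnak et al., 1998; van den Dries and Miller, 1996).

1. Sets defined by polynomial inequalities and real quantifiers are semialgebraic. Semialgebraic subsets of $\mathbb R$ are finite unions of points and intervals.
2. A semialgebraic family of nonempty sets has a semialgebraic selection.
3. For small $w>0$, a semialgebraic function of $w$ equals a convergent Laurent series in some root of $w$, with finitely many negative powers. The series may be differentiated termwise.

**Lemma A.4 (Gradient inequality at infinity).** *There are a finite set $\mathcal V$ and $q\in(0,1)$ such that $\chi=\operatorname{dist}(f(\theta),\mathcal V)$ satisfies $\chi<1$ and*
$$\|\nabla f(\theta)\|\gtrsim\min\{\chi^{3/2},\ \chi^q/\rho\}\qquad\text{for all }\theta\in\mathcal K.\tag{7}$$

*Proof.* Fix $v\in[0,\beta]$. It suffices to prove (7) with $w=|f-v|$ in place of $\chi$, for all $w$ below a threshold $w_v\in(0,1)$. Indeed, finitely many of the intervals $(v-w_v,v+w_v)$ cover $[0,\beta]$. We then take their centers as $\mathcal V$, with the largest exponent and the smallest constant.

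Fix a sign and let
$$\mathcal A_w=\{\theta\in\mathcal K:\ f(\theta)=v\pm w,\ \ K_0\|\nabla f(\theta)\|^{2/3}\le w\}.$$
Points of this level outside $\mathcal A_w$ satisfy (7). By fact 1, we may assume that $\mathcal A_w\neq\emptyset$ for all small $w>0$. Put $\psi(w)=\inf_{\mathcal A_w}\rho\|\nabla f\|$. By fact 3, either $\psi(w)\gtrsim w^q$ for some $q\in(0,1)$, which proves the claim, or $\psi(w)=O(w)$.

Suppose that $\psi(w)=O(w)$. By fact 2 there is a semialgebraic curve $\theta(w)\in\mathcal A_w$ on which $\rho\|\nabla f\|\le\psi(w)+w=O(w)$. Expand it as
$$\theta(w)=w^{-p}\big(\theta_*+O(w^\omega)\big),$$
where $p\ge0$, $\omega>0$, and $\theta_*\ne0$ if $p>0$. By (5), $\rho\asymp w^{-p}$. Therefore
$$\|\nabla f\|=O(w^{1+p}),\qquad w\theta'(w)=-p\,\theta(w)+O(w^{\omega-p}).$$
Differentiate $f(\theta(w))=v\pm w$ and apply Lemma A.3:
$$w=|\langle\nabla f,w\theta'\rangle|\le pK_0\|\nabla f\|^{2/3}+O(w^{1+\omega}).$$
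If $p\le\frac12$, the first term is at most $w/2$ by the definition of $\mathcal A_w$. If $p>\frac12$, it is $O(w^{2(1+p)/3})=o(w)$. Both cases give a contradiction as $w\to0$. ∎

### A.2. Proof

**Part (a).** By (5), it suffices to show that $\rho_T\lesssim T^{1/6}$. From (4), (5) and (7),
$$\frac{\Delta_t}{\rho_t}\lesssim\frac{\sqrt{d_t}}{\rho_t^2},\qquad\text{and, if }\chi_t>0,\qquad\frac{\Delta_t}{\rho_t}\lesssim d_t\Big(\frac{\chi_t^{-3/2}}{\rho_t}+\chi_t^{-q}\Big).\tag{8}$$
We claim that there is $K_1$ such that, whenever $\rho_t\ge\mu\ge1$ for all $t_0\le t<T$,
$$\log\frac{\rho_T}{\rho_{t_0}}\le\sum_{t_0\le t<T}\frac{\Delta_t}{\rho_t}\le K_1\Big(1+\frac{\sqrt T}{\mu^3}\Big).\tag{9}$$

Let $j_*=\lceil2\log_2\mu\rceil$. For each $v\in\mathcal V$ and $0\le j\le j_*$, the indices in $[t_0,T)$ with $|f(\theta^t)-v|\le2^{-j}$ are consecutive, by monotonicity. Discard the last index of each such range. The remaining indices satisfy
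$$\sum_{t:\ \chi_t\le2^{-j}}d_t\le2|\mathcal V|\,2^{-j}\qquad(0\le j\le j_*).$$
The sum in (9) now has three parts.

- The discarded indices contribute at most $|\mathcal V|(j_*+1)/(2\mu)\lesssim1$.
- For $j<j_*$, the indices with $2^{-j-1}<\chi_t\le2^{-j}$ contribute $\lesssim2^{j/2}/\mu+2^{-(1-q)j}$, by the second bound in (8). The sum over $j$ is $\lesssim1$.
- The indices with $\chi_t\le2^{-j_*}$ contribute $\lesssim\mu^{-2}\sqrt{T\mu^{-2}}$, by the first bound in (8) and Cauchy–Schwarz.

This proves (9).

Now put $\mu=\rho_T/(2e^{K_1+1})$. If $\mu\le\rho_0$, we are done. Otherwise, let $t_0<T$ be the last index with $\rho_{t_0}\le2\mu$. Since $\Delta_t\le\frac12$, we have $\rho_t\ge\mu$ on $[t_0,T)$. The left side of (9) is at least $K_1+1$. Hence $\mu^3\le K_1\sqrt T$, as required.

**Part (b).** Constants may now depend on the run. By saturation, (5) and part (a), $\eta_t\gtrsim t^{-1/3}$. Add $f_\infty$ to $\mathcal V$, which preserves (7). For large $t$ we then have $\chi_t=f(\theta^t)-f_\infty$. By (4), (7) and $\chi_t^q\ge\chi_t$,
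$$\chi_t-\chi_{t+1}\gtrsim\min\{t^{-1/3}\chi_t^3,\ t^{-2/3}\chi_t^2\}.$$
Put $z_t=t^{1/3}\chi_t$. If $z_t$ exceeds a large constant, this inequality gives $\chi_{t+1}\le(1-1/t)\chi_t$, so $z_{t+1}\le z_t$. In every case $z_{t+1}\le2z_t$. Thus $z_t$ is bounded, which is the loss bound.

Using (4) once more,
$$\sum_{T\le t<2T}\|\nabla f(\theta^t)\|^2\lesssim T^{1/3}\big(f(\theta^T)-f_\infty\big)\lesssim1.\tag{10}$$
This bounds the minimum. Summing over dyadic blocks bounds the average. ∎

## B. Proof of Theorem 5.3

We use the data (3) until the last step of the proof. Matrices are split into blocks after row $s$ and column $s$. Put $J=\operatorname{diag}(I_s,0)\in\mathbb R^{m\times n}$.

### B.1. Basic Lemmas

**Coordinates.** When $\nu^{-1}I-S_{11}$ is invertible, define $Z=Z(S)\in\mathbb R^{m\times n}$ by
$$Z_{11}=(\nu^{-1}I-S_{11})^{-1},\quad Z_{12}=Z_{11}S_{12},\quad Z_{21}=S_{21}Z_{11},\quad Z_{22}=S_{22}+S_{21}Z_{11}S_{12}.$$
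This is a diffeomorphism onto $\{\det Z_{11}\ne0\}$. It sends $0$ to $\nu J$, and the true common adapter to $Z^*=\operatorname{diag}(\nu\Sigma,0)$. Block multiplication gives
$$\Xi:=Z-\nu J=\Lambda_m\,S(I-\nu J^\top S)^{-1}\Lambda_n,\qquad\Lambda_j=\operatorname{diag}(\nu I_s,I_{j-s}).\tag{11}$$

Let $u_k=(u_{11},u_{12},u_{21})$ consist of those three blocks of $W_k-W_k^*$. Put $u=(u_k)_k$, with $\|u\|^2=\frac14\sum_k\|u_k\|^2$. Write $V_{12}=bE'+u_{12}$ and $V_{21}=aE+u_{21}$. The matrix $P=W_k-S$ has blocks
$$P_{11}=Z_{11}^{-1}+u_{11},\quad P_{12}=V_{12}+u_{11}Z_{12}-P_{11}Z_{12},\quad P_{21}=V_{21}+Z_{21}u_{11}-Z_{21}P_{11}.$$
Suppose that $\|Z\|,\|u\|\le\frac14$. Then $P_{11}^{-1}=(I+Z_{11}u_{11})^{-1}Z_{11}$ has operator norm at most $1$, so $\sigma_s(P)\ge1$. Moreover, $P$ has rank $s$ exactly when $P_{22}=P_{21}P_{11}^{-1}P_{12}$. This says that
$$\begin{aligned}(W_k)_{22}={}&Z_{22}-V_{21}Z_{12}-Z_{21}V_{12}-Z_{21}u_{11}Z_{12}\\&+(V_{21}+Z_{21}u_{11})(I+Z_{11}u_{11})^{-1}Z_{11}(V_{12}+u_{11}Z_{12}).\end{aligned}\tag{12}$$
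Formula (12) defines $W_k(Z,u)$ smoothly, even where $Z_{11}$ is singular. Put
$$\varphi(Z,u)=\frac14\sum_k\ell_k\big(W_k(Z,u)\big).$$

**Lemma B.1 (Convexity in the new coordinates).** *There is $\delta\in(0,\frac14)$ such that, for all small $\nu$, the following hold on $\mathcal B=\{\|Z\|\le\delta,\ \|u\|\le\delta\}$:*
$$\|\nabla^2\varphi-I\|_{\rm op}\le\tfrac14,\qquad\varphi(Z,u)\ge\tfrac38\big(\|Z-Z^*\|^2+\|u\|^2\big).\tag{13}$$
*In particular, $\varphi\ge\frac38\nu^2$ wherever $\det Z_{11}\ge0$.*

*Proof.* The right side of (12) does not involve $\nu$, and its target is $ab\,\nu E\Sigma E'$. So $\varphi$ is jointly smooth in $(Z,u,\nu)$, including at $\nu=0$. The linear part of (12) at the origin is
$$Z_{22}-aEZ_{12}-bZ_{21}E'+abEZ_{11}E'.$$
The functions $1,a,b,ab$ are orthonormal on $\{\pm1\}^2$. At $\nu=0$ we therefore have $\varphi=\frac12(\|Z\|^2+\|u\|^2)$ up to terms of order three. The Hessian bound follows by continuity. The second bound follows because $\varphi$ has its minimum $0$ at $(Z^*,0)$.

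Finally, $\det(\nu\Sigma)<0$, and $\nu\Sigma$ is at distance $\nu$ from the singular matrices. Thus $\det Z_{11}\ge0$ implies $\|Z-Z^*\|\ge\nu$. ∎

Fix $\nu$ small enough that $\|\nu J\|<\delta$ and
$$f\le3\nu^2\ \Longrightarrow\ \tfrac14\sum_k\|W_k-W_k^*\|^2<\delta^2,\qquad\quad\varphi>3\nu^2\ \text{ on }\partial\mathcal B.\tag{14}$$
For $\|Z\|\le\delta$, put $F(Z)=\min_{\|u\|\le\delta}\varphi(Z,u)$. On the open convex set $\{F<3\nu^2\}$ the minimizer is unique and interior, so $F$ is smooth by the implicit function theorem. Its Hessian is a Schur complement of $\nabla^2\varphi$, so its eigenvalues also lie in $[\frac34,\frac54]$.

Let $\Psi(S)$ be the minimum loss over all $P_k$ of rank at most $s$, so that $\Phi(x)=\Psi(BA)$. By (12) and (14), $\Psi(S)=F(Z(S))$ whenever $\|Z(S)\|\le\delta$ and either side is below $3\nu^2$. At such points $\nabla\Psi(S)=\bar R$, evaluated at the optimal $P_k$. We also have
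$$\Phi_0:=\Psi(0)=F(\nu J)\le\varphi(\nu J,0)=2\nu^2 .$$

**Lemma B.2 (Trapping region).** *A stable run that starts in*
$$\Omega=\{\theta:\ f(\theta)<3\nu^2,\ \ \det(\nu^{-1}I-S_{11})>0,\ \ \|Z(S)\|<\delta\}$$
*stays in $\Omega$. On $\Omega$ we have $f=\varphi(Z,u)$.*

*Proof.* The identity follows from (12) and (14). The set $\Omega$ is open, and we show that it is also closed in $\{f<3\nu^2\}$. Along a convergent sequence in $\Omega$, the inverses $Z_{11}$ are bounded. So the determinant is still positive in the limit, and $\|Z\|\le\delta$ there. Equality is excluded by (14). The path in Lemma A.1 therefore cannot leave $\Omega$. ∎

**Lemma B.3 (The axis).** *If $Z=\nu J+\tau e_1e_1^\top$ and $F(Z)<3\nu^2$, then $\nabla F(Z)$ is a multiple of $e_1e_1^\top$. Also, $\nabla\Psi(0)$ is a nonzero multiple of $e_1e_1^\top$.*

*Proof.* By continuity we may assume that $\tau\ne-\nu$. Then $Z=Z(S)$ for a multiple $S$ of $e_1e_1^\top$. Up to permutation and zero padding, $W_k^*-S$ is a direct sum of $s$ blocks of size $2\times2$. The last $s-1$ blocks have rank one, and the first is
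$$\begin{pmatrix}1&0\\0&a\end{pmatrix}\begin{pmatrix}(\nu+\tau)^{-1}&1\\1&-\nu\end{pmatrix}\begin{pmatrix}1&0\\0&b\end{pmatrix}.$$
Each block has a singular value above $1$, while the optimal residual has norm below $1$ by (14). By the Eckart–Young theorem, $-R_k$ is the smaller singular component of the first block. Averaging over $a$ and $b$ cancels all its entries except the top left one. So $\nabla\Psi(S)$ is a multiple of $e_1e_1^\top$.

We have $S_{11}=\nu^{-1}I-Z_{11}^{-1}$, and $Z_{11}$ is diagonal. To first order, the top left entry of $S$ therefore depends only on the top left entry of $Z$. This proves the claim for $\nabla F$. Finally, $\nabla F(\nu J)\ne0$, since $F$ is strongly convex with minimizer $Z^*\ne\nu J$. ∎

Define
$$\Gamma(Z,u)=\|\nabla_u\varphi\|+\|(\nabla_Z\varphi)\,\Xi^\top\|+\|\Xi^\top\nabla_Z\varphi\|.$$

**Lemma B.4 (No critical points).** *For every $\gamma>0$, $\Gamma$ is positive on the compact set*
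$$\mathcal C_\gamma=\{(Z,u)\in\mathcal B:\ \det Z_{11}\ge0,\ \ \varphi(Z,u)\le\Phi_0-\gamma\}.$$

*Proof.* Suppose that $\Gamma(Z,u)=0$ at a point of $\mathcal C_\gamma$. Then $u$ minimizes $\varphi(Z,\cdot)$, so $\nabla_Z\varphi=\nabla F(Z)$. Write $\Xi=\tau e_1e_1^\top+\xi$, where the top left entry of $\xi$ is zero, and put $Z'=Z-\xi$. The point $Z'$ is the projection of $Z$ onto the axis, which contains $Z^*$. By (12) and (13),
$$F(Z')\le\varphi(Z',0)=\tfrac12\|Z'-Z^*\|^2\le\tfrac12\|Z-Z^*\|^2\le\tfrac83\nu^2.$$
So Lemma B.3 applies at $Z'$.

Let $\Pi=I-e_1e_1^\top$, of either size, and put $\zeta=\Pi\,\Xi+\Xi\,\Pi$. This matrix is obtained by multiplying each entry of $\xi$ by $1$ or $2$. It is orthogonal to $\nabla F(Z)$ because $\Gamma=0$, and to $\nabla F(Z')$ by Lemma B.3. Hence
$$0=\langle\nabla F(Z)-\nabla F(Z'),\zeta\rangle\ge\langle\xi,\zeta\rangle-\tfrac14\|\xi\|\|\zeta\|\ge\tfrac12\|\xi\|^2 .$$
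So $\xi=0$. Now $\Gamma=0$ forces $\tau=0$ or $\nabla F(Z)=0$. In the first case $\varphi=\Phi_0$. In the second, $Z=Z^*$ and $\det Z_{11}<0$. Neither is possible in $\mathcal C_\gamma$. ∎

**Lemma B.5 (Returning to the factors).** *On $\Omega\cap\mathcal K$ we have $\Gamma(Z,u)\lesssim\rho^3\|\nabla f(\theta)\|$.*

*Proof.* First fix $Z$ and move $u$ at unit speed. By (12), each $P_k$ moves through matrices of rank $s$ with a bounded velocity $\dot P_k$. This velocity is produced by
$$\dot C_k=D_k^\dagger\dot P_k,\qquad\dot D_k=(I-D_kD_k^\dagger)\dot P_kC_k^\dagger,$$
where $\dagger$ denotes the pseudoinverse. Since $\sigma_s(P_k)\ge1$, both pseudoinverses have norm $\lesssim\rho$. Hence $\|\nabla_u\varphi\|\lesssim\rho\|\nabla f\|$.

Next let $\|H\|\le1$, and put $\hat H=\Lambda_m^{-1}H\Lambda_m$ and $N=\nu J^\top\hat H$. Consider the direction
$$\dot B=(\hat H-SN)B,\qquad\dot A=0,\qquad\dot D_k=(\hat H-W_kN)D_k,\qquad\dot C_k=-C_kNS.$$
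By (5), its norm is $\lesssim\rho^3$. It gives
$$\dot S=(I-\nu SJ^\top)\hat HS,\qquad\dot W_k=\hat HW_k-W_kNW_k.$$
The second formula shows that $\dot u$ is bounded. Differentiating (11) gives
$$\dot Z=\Lambda_m(I-\nu SJ^\top)^{-1}\,\dot S\,(I-\nu J^\top S)^{-1}\Lambda_n=H\,\Xi.$$
Therefore
$$|\langle\nabla_Z\varphi,H\Xi\rangle|\lesssim\rho^3\|\nabla f\|+\|\nabla_u\varphi\|\lesssim\rho^3\|\nabla f\|.$$
Taking the supremum over $H$ bounds $\|(\nabla_Z\varphi)\Xi^\top\|$. The transposed construction bounds $\|\Xi^\top\nabla_Z\varphi\|$. ∎

### B.2. Proof

**Leaving the start.** We have $\bar\theta\in\Omega$ and $f(\bar\theta)=\Phi_0$. By Lemma A.1, we can fix $\beta$ so that every stable run that starts within distance $1$ of $\bar\theta$, at loss below $3\nu^2$, stays in $\mathcal K$.

Suppose that $(\bar x,y)\in\mathcal K$ is a critical point of $f$ with loss at most $\frac52\nu^2$. It lies in $\Omega$, so Lemma B.5 gives $\nabla_u\varphi=0$. Thus $y$ is optimal for $\bar x$. By Lemma B.3, $\nabla_Bf=\nabla\Psi(0)\bar A^\top$ is then a nonzero multiple of $e_1(\bar Ae_1)^\top$, a contradiction.

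By (5) and compactness, there are $\delta_1,c_1>0$ such that
$$\|\nabla f\|>c_1\quad\text{on}\quad\{\theta\in\mathcal K:\ f\le\tfrac52\nu^2,\ \|x-\bar x\|\le2\delta_1\}.\tag{15}$$
Put $\gamma=\min\{c_1\delta_1/24,\ \nu^2/2\}$. Every $\theta^0$ close enough to $\bar\theta$ satisfies
$$\theta^0\in\Omega,\qquad\|x^0-\bar x\|<\delta_1,\qquad f(\theta^0)<\Phi_0+\gamma.\tag{16}$$
By (4) and (15), the loss has fallen by at least $c_1\delta_1/12\ge2\gamma$ when $x^t$ first leaves the ball of radius $2\delta_1$ around $\bar x$. So every iterate lies in
$$\mathcal G=\big\{\theta\in\Omega\cap\mathcal K:\ f\le\tfrac52\nu^2,\ \text{ and }\ \|x-\bar x\|\le2\delta_1\ \text{ or }\ f\le\Phi_0-\gamma\big\}.$$
By (15) and Lemmas B.4 and B.5,
$$\|\nabla f(\theta)\|\gtrsim\rho^{-3}\quad\text{on }\mathcal G,\tag{17}$$
with a constant that may depend on $\bar\theta$ but not on the schedule.

**Part (a).** The upper bound holds on $\mathcal G$. The lower bound follows from Lemmas B.1 and B.2.

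**Part (b).** The proof of Theorem 5.2(a) gives $\rho_t\lesssim(t+1)^{1/6}$, uniformly over stable schedules. With (17), this proves the bound on $\nabla f$.

Near $x^t$ we have $\Phi(x)=F(Z(BA))$, which is smooth. Choose a lower-level minimizer $y^*$ for $x^t$ with $D_k^\top D_k=C_kC_k^\top$, by splitting the singular values of each $P_k$ evenly. Then $(x^t,y^*)\in\mathcal G$ and $\nabla_yf(x^t,y^*)=0$. Since $\Phi\le f(\cdot,y^*)$ with equality at $x^t$,
$$\|\nabla\Phi(x^t)\|=\|\nabla f(x^t,y^*)\|\gtrsim\rho_t^{-3}\gtrsim(t+1)^{-1/2}.$$

**Part (c).** The lower bounds on the minimum and the average follow from (b). Saturation, (4) and (b) give $d_t\gtrsim t^{-4/3}$. Hence $f(\theta^T)-f_\infty\gtrsim T^{-1/3}$.

It remains to bound $\rho_T$ from below. Let $1\le j\le T$. By (10) and (17), some $t\in[T,T+j)$ has $\rho_t^2\gtrsim j^{1/3}$. By (4) and (5), $|\rho_{i+1}^2-\rho_i^2|\lesssim\sqrt{d_i}$ for every $i$. Cauchy–Schwarz and Theorem 5.2(b) then give
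$$|\rho_t^2-\rho_T^2|\lesssim j^{1/2}T^{-1/6}.$$
Take $j=\lceil\kappa T\rceil$. For large $T$ we obtain
$$\rho_T^2\ge(c_2\kappa^{1/3}-K_2\kappa^{1/2})\,T^{1/3},$$
where $c_2,K_2>0$ do not depend on $\kappa$. Fix $\kappa$ small enough that the bracket is positive, and apply (5). Theorem 5.2 supplies the matching upper bounds.

**Perturbing the data.** Keep the coordinates $(Z,u)$, the maps $W_k(Z,u)$, and the numbers $\delta,\beta,\Phi_0,\delta_1,c_1,\gamma$ fixed. Define $f$, $\varphi$, $F$ and $\Gamma$ from the perturbed losses. Lemmas B.2 and B.5, the derivation of (17), and parts (a)–(c) need only the following properties of the data:

- each $X_k$ has rank $n$, and (14), (15) and (16) hold;
- $\nabla^2\varphi\succ0$ on $\mathcal B$;
- $\varphi>\nu^2/3$ on $\mathcal B\cap\{\det Z_{11}\ge0\}$;
- $\Gamma>0$ on $\mathcal C_\gamma$;
- the loss at the original ground truth is below $\nu^2/100$.

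Near the data (3), the losses are uniformly coercive in the $W_k$. The sets involved therefore lie in fixed compact sets, taken in the space of the $W_k$ for the first part of (14). Each property is a strict inequality on a closed set, between functions that are jointly continuous in the point and the data. So all of them persist in a neighborhood of the data and of $\bar\theta$. ∎
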